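# Limits of Embedding Well-Supported Description Logic Programs into Default Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, You, Yuan, Shen and Eiter embedded ground description logic programs (dl-programs) into default logic under three answer set semantics. For a fourth, the strongly well-supported semantics, they assumed that negated dl-atoms are monotonic. We determine how far this assumption can be relaxed when the set of constants varies or is infinite.

Consider translations into finitely many open defaults that are faithful over all finite domains and to which definite rules can be added unchanged. All programs negating a given dl-atom have such a translation if and only if the dl-atom is monotonic outside the named constants.

Over countably infinite domains we prove a trichotomy for SHIN TBoxes and nominal-free dl-atoms with assertion queries and constraints on concepts or roles. The supremum of the lengths of derivations is ω, ω² or ω₁. In the last case some finite program needs exactly ℵ₁ defaults, even without modularity. This case occurs over the empty ontology, while the other three semantics always have countable embeddings. A single ABox assertion destroys the gap between ω² and ω₁.

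## 1. Introduction

Answer set programming offers nonmonotonic rules, and description logics offer reasoning over open domains. Dl-programs (Eiter et al., 2008) combine the two through queries. A rule body may contain a *dl-atom*

DL[S₁ op₁ p₁, …, Sₘ opₘ pₘ; Q](t),

which updates an ontology from the predicates pᵢ and then asks whether Q(t) follows. The *constraint operator* ⊖ updates the ontology from absent atoms, so it can make a dl-atom nonmonotonic.

Wang et al. (2011) proposed default logic (Reiter, 1980) as a foundation for this kind of integration. They embedded dl-programs under the weak, strong and weakly well-supported semantics. Their translation τ\* also captures the strongly well-supported semantics of Shen (2011) when all negated dl-atoms are monotonic. They asked whether this restriction can be dropped.

Their programs are ground over one finite set of constants. With no bound on size, a case distinction over all interpretations then suffices (Remark 1). A general foundation should do more. It should translate a rule before the constants are known, and it should allow infinitely many names, as the MKNF framework of Motik and Rosati (2010) does. We show that these demands meet exact limits.

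Our contributions are the following.

- We extend the embedding to *almost monotonic* dl-atoms and prove that no further dl-atom can be admitted (Theorems 1 and 2). This concerns *strictly modular* translations, which treat definite rules as τ\* does. The lower bound already holds over finite domains for faithful translations by finitely many open defaults.
- We classify all *terminological* dl-atoms, defined in Section 4.3, into three types (Theorem 3). Over infinite domains, the first admits strictly modular embeddings. The second admits countable embeddings, but not always strictly modular ones. The third can require ℵ₁ defaults.
- We show that one ABox assertion allows countable bounds on derivation length above any computable ordinal (Theorem 4).
- We show that, over an infinite domain and the empty ontology, no computable translation preserves even the existence of strongly well-supported answer sets (Theorem 5).

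Section 2 fixes the definitions. Section 3 treats strictly modular translations and Section 4 treats arbitrary ones. Sections 5 and 6 give related work and conclusions. Two reductions are placed in the appendices.

## 2. Preliminaries

### 2.1 Description logic programs

An *ontology* O is a finite SHOIN knowledge base without datatypes. It has first-order semantics, without the unique name assumption.

Let A(x) = DL[λ; Q](x) be a dl-atom, where x is a tuple. For each input predicate p of λ we define two formulas:

- α_p(y) is the conjunction of S(y) for the entries S ⊕ p and of ¬S(y) for the entries S ⊙ p;
- β_p(y) is the conjunction of ¬S(y) for the entries S ⊖ p.

A *dl-program* K = (O, P) has a finite set P of function-free rules h ← B₁, …, Bₘ, not Bₘ₊₁, …, not Bₙ. Here h is an atom and each Bᵢ is an atom or a dl-atom. A rule is *definite* if it contains neither "not" nor dl-atoms.

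A *domain* is a nonempty, finite or countably infinite set C of constants containing those of K. Variables range over C, and no safety condition is imposed. HB is the set of atoms over C and the predicates of P. An *interpretation* is a subset F of HB. Put

O(F; λ) = O ∪ {α_p(c) | p(c) ∈ F} ∪ {β_p(c) | p(c) ∈ HB∖F},

where p ranges over the input predicates. We write F ⊨ A(t) if O(F; λ) entails Q(t). We call F *consistent* for λ if O(F; λ) is satisfiable. Models of programs are defined as usual. All definitions also apply to the infinite sets of ground rules used in proofs.

First-order compactness gives the following.

**Lemma 1.** *If F ⊨ A(t), there is a finite B ⊆ HB such that every interpretation agreeing with F on B satisfies A(t).*

A *variant* of A is obtained by renaming its input predicates injectively and substituting terms for x. We write Prog(O, A) for the class of dl-programs (O, P) whose negated dl-atoms are all variants of A. Their positive dl-atoms are unrestricted.

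### 2.2 Strongly well-supported answer sets

For E ⊆ I, let [E, I] = {F | E ⊆ F ⊆ I}. For a ground body literal ℓ, we write (E, I) ⊨ ℓ if every F ∈ [E, I] satisfies ℓ. Let 𝒯(E, I) be the set of heads of the ground rules whose body literals all hold in (E, I).

If I is a model, then 𝒯(·, I) is a monotone operator on the subsets of I. Its *stages* are I₀ = ∅ and I_{ξ+1} = 𝒯(I_ξ, I), with unions at limit ordinals. A model I is a *strongly well-supported answer set* if it is the least fixpoint of this operator (Shen, 2011; Killen & You, 2026). Below, "answer set" has this meaning unless stated otherwise.

The *rank* of an answer set I is the least ξ with I_ξ = I. It is countable because HB is countable.

A model I is an *FLP answer set* if it is a minimal model of the ground rules whose bodies it satisfies.

**Lemma 2.** *Every answer set is an FLP answer set, and every FLP answer set is a minimal model.*

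**Proof:** Let I be an answer set, and let J ⊆ I satisfy the rules whose bodies hold in I. If E ⊆ J, a body that holds in (E, I) holds in both I and J. Hence 𝒯(E, I) ⊆ J. All stages therefore lie in J, so J = I. The second claim follows from the definition. ∎

### 2.3 Default theories and embeddings

We write a default as φ : ψ₁, …, ψₙ / χ. It is *justified* in a set X of sentences if no ¬ψᵢ belongs to X. For a closed default theory Δ with facts W, let Γ(X) be the least deductively closed superset of W that is closed under the defaults justified in X. An *extension* is a set X with Γ(X) = X. Each member of Γ(X) has a finite derivation.

**Definition 1.** Fix a domain. A default theory Δ *embeds* K if the sets X ∩ HB, for the extensions X of Δ, are exactly the answer sets of K. The embedding is

- *faithful* if each answer set comes from exactly one extension;
- *countable* if Δ has at most countably many defaults;
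- *strictly modular* if Δ + Π embeds K + Π for every set Π of ground definite rules over HB.

Here Δ + Π adds the default b₁ ∧ … ∧ bₘ : / h for each rule h ← b₁, …, bₘ of Π. For a faithful, strictly modular embedding we require every Δ + Π to be faithful.

Auxiliary symbols are unrestricted. The translations τ, τ′ and τ\* of Wang et al. all treat definite rules in this way.

A *schema* is a finite default theory whose defaults may have free variables. Its instance Δ[C] replaces these variables by constants of C, as in Baader and Hollunder (1995).

## 3. Translating Dl-programs to Default Schemas

### 3.1 Almost monotonic dl-atoms

Let N be the set of constants occurring in O, λ and Q. An atom is *local* for a tuple t if all its arguments occur in N or t.

**Definition 2.** A is *almost monotonic* relative to O if, over every domain, F ⊨ A(t) implies F ∪ {b} ⊨ A(t) whenever b is not local for t.

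**Example 1.** We will return to three dl-atoms.

- Let A₁(x) = DL[S ⊖ p; ¬S](x) and O = ∅. Then A₁(c) holds iff p(c) is absent. It is almost monotonic but not monotonic. Wang et al. use it to show that τ\* can fail.
- Let A₂ be the same dl-atom with O = {⊤ ⊑ S}. It holds iff some p-atom is absent, so it is not almost monotonic.
- Let A₃(x) = DL[R ⊕ e, S ⊖ p; ∃R.¬S](x) and O = ∅. Then A₃(c) holds iff, for some d, e(c, d) is present and p(d) is absent. Consequently,

  (E, I) ⊨ not A₃(c) iff p(d) ∈ E for every d with e(c, d) ∈ I.  (1)

**Lemma 3.** *Let A be almost monotonic and E ⊆ I. Then (E, I) ⊨ not A(t) iff every set Y of local input atoms satisfies Y ∩ E ≠ ∅ or I∖Y ⊭ A(t).*

**Proof:** (⇒) If Y ∩ E = ∅, then I∖Y ∈ [E, I].

(⇐) Suppose F ∈ [E, I] satisfies A(t). Let Y consist of the local input atoms in I∖F, and let H be the rest of I∖F. With B as in Lemma 1, the set F ∪ (H∖B) satisfies A(t). Add the finitely many atoms of H ∩ B one at a time. Each is non-local or is not an input atom, so A(t) remains true. Thus I∖Y = F ∪ H satisfies A(t), and Y ∩ E = ∅. ∎

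Since names need not denote distinct objects, one violation of almost monotonicity can be repeated arbitrarily often.

**Lemma 4.** *Suppose A is not almost monotonic. There are a finite set C₀ ⊇ N of constants and a tuple t over C₀ with the following property. For every nonempty countable set D of further constants, there are a set J_D of input atoms and distinct atoms b_d ∈ J_D (d ∈ D) such that, over the domain C₀ ∪ D:*

1. *J_D ⊭ A(t), and J_D∖{b_d} ⊨ A(t) for every d ∈ D;*
2. *J_D is invariant under permutations of D;*
3. *J_{D′} ⊆ J_D∖{b_d} whenever ∅ ≠ D′ ⊆ D∖{d}.*

**Proof:** Take a domain C, an interpretation F and a non-local atom b with F ⊨ A(t) and F ∪ {b} ⊭ A(t). Shrinking the domain only removes assertions, so by compactness we may assume that C is finite. Choose an argument d\* of b outside N and t, and put C₀ = C∖{d\*}.

Let g fix C₀ and send every element of D to d\*. Define

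J_D = {p(c) | p is an input predicate and p(g(c)) ∈ F ∪ {b}}.

Let b_d be b with d\* replaced by d. Claims 2 and 3 are immediate.

Take a model of O(F ∪ {b}; λ) that falsifies Q(t), and let every d ∈ D denote the same object as d\*. This shows J_D ⊭ A(t). On C₀ ∪ {d}, the set J_D∖{b_d} is a renamed copy of the input part of F. Its assertions on these constants already entail Q(t). ∎

### 3.2 The translation

Following Wang et al., we replace equality in the ontology and in dl-atoms by a congruence on the ontology predicates. In the formulas below, O includes the congruence axioms. True equality is used only to compare names.

For each predicate p of P, take fresh predicates p⁺ and p⁻. For a dl-atom A(x), let φ_A(x) be

( O ∧ ⋀_p ∀y [ (p(y) ⊃ α_p(y)) ∧ (p⁻(y) ⊃ β_p(y)) ∧ (p⁺(y) ⊃ α_p(y) ∨ β_p(y)) ] ) ⊃ Q(x).

Let Y be a set of input atoms with arguments in N or x. There are finitely many such sets. Write Y(t) for the result of substituting t for x. Let in_p(y) be the disjunction of the equations y = s with p(s) ∈ Y, and let ψ_{A,Y}(x) be

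( O ∧ ⋀_p ∀y [ (p⁺(y) ∧ ¬in_p(y) ⊃ α_p(y)) ∧ (p⁻(y) ∨ in_p(y) ⊃ β_p(y)) ] ) ⊃ Q(x).

Finally, let Base(I) consist of the inequalities between distinct constants, the atoms p⁺(c) with p(c) ∈ I, and the atoms p⁻(c) with p(c) ∉ I.

**Lemma 5.** *For every dl-atom A and all E ⊆ I:*

1. *Base(I) ∪ E ⊢ φ_A(t) iff (E, I) ⊨ A(t);*
2. *Base(I) ∪ E ⊢ ψ_{A,Y}(t) iff I∖Y(t) ⊨ A(t).*

**Proof:** (1) Suppose F ∈ [E, I] and F ⊭ A(t). Take a countermodel and replace each element by countably many congruent copies, so that distinct constants can denote distinct elements. Interpret p, p⁺ and p⁻ by exactly the listed facts. This gives a model of Base(I) ∪ E that falsifies φ_A(t).

Conversely, let M be such a model. Put F = E ∪ {p(c) ∈ I | p is an input predicate and M ⊨ α_p(c)}. The three implications in φ_A give α_p(c) for the input atoms in F and β_p(c) for all other input atoms. The quotient of the ontology part of M by the congruence shows F ⊭ A(t).

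(2) Given the inequalities, in_p(c) holds iff p(c) ∈ Y(t). The same two constructions apply with F = I∖Y(t). ∎

Adding ground atoms over fresh predicates does not affect these entailments.

**Definition 3.** The schema θ(K) has no facts and has the following defaults.

- **(D1)** The default ( : x ≠ y / x ≠ y) and, for every predicate p of P, the defaults ( : ¬p(x) / p⁻(x)) and ( : ¬p⁻(x) / p⁺(x)).
- **(D2)** For every negated dl-atom A and every Y, the default ( : ¬ψ_{A,Y}(x) / ok_{A,Y}(x)) and the defaults (b : / ok_{A,Y}(x)) for b ∈ Y. The predicates ok_{A,Y} are fresh.
- **(D3)** For every rule, a default whose conclusion is its head. There is a justification ¬b for each negated ordinary atom b. The prerequisite is the conjunction of the positive ordinary atoms, of φ_A(t) for each positive dl-atom A(t), and of all ok_{A,Y}(t) for each negated dl-atom A(t).

**Theorem 1.** *If all negated dl-atoms of K are almost monotonic, then θ(K)[C] is a faithful, strictly modular embedding of K over every domain C.*

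**Proof:** An extension X is generated by ground atoms and inequalities between distinct constants. The Herbrand model of these generators shows that X is consistent and contains no further ground atom, and no equation between distinct constants. Hence (D1) contributes exactly Base(I), where I = X ∩ HB.

For E ⊆ I, let Ok(E) consist of the atoms ok_{A,Y}(t) such that Y(t) ∩ E ≠ ∅ or I∖Y(t) ⊭ A(t). Put

X_E = Th(Base(I) ∪ E ∪ Ok(E)).

By Lemma 5(2), X = X_I. So each interpretation comes from at most one extension.

Now fix any I. The set X_E is closed under the defaults of (D1) and (D2) that are justified in X_I. By Lemmas 3 and 5, an instance of (D3) is justified in X_I and has its prerequisite in X_E iff the body of its rule holds in (E, I). Thus X_E is closed under all justified defaults iff 𝒯(E, I) ⊆ E.

In particular, X_I can be an extension only if I is a model. If I is a model, then Γ(X_I) ⊆ X_I, and Γ(X_I) = X_E for the least E with 𝒯(E, I) ⊆ E. So X_I is an extension iff I is an answer set.

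Adding definite rules to K adds just their defaults to θ(K), and the same argument applies. ∎

**Corollary 1.** *Under the weak, strong and weakly well-supported semantics, every dl-program has a countable, faithful, strictly modular embedding over every domain.*

**Proof:** These semantics differ from ours only in how the fixpoint operator evaluates dl-atoms. All three evaluate negated dl-atoms in I alone, so we keep only Y = ∅. This handles the weakly well-supported semantics.

The weak semantics also evaluates positive dl-atoms in I, so we use ψ_{A,∅} in place of φ_A. For the strong semantics, we make this replacement only for the nonmonotonic ground instances. For a monotonic instance, (E, I) ⊨ A(t) iff E ⊨ A(t), as that semantics requires. The proof of Theorem 1 is otherwise unchanged. ∎

**Remark 1.** Over one fixed finite domain C, we may put N = C. Every atom is then local, and Lemma 3 holds for every dl-atom. So θ gives a faithful, strictly modular embedding of any program. It depends on C and has exponential size.

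### 3.3 The condition is necessary

**Theorem 2.** *For every ontology O and dl-atom A, the following are equivalent.*

1. *A is almost monotonic.*
2. *For each K ∈ Prog(O, A) there is a schema Δ such that Δ[C] is a faithful, strictly modular embedding of K over every finite domain C.*
3. *Each K ∈ Prog(O, A) has a strictly modular embedding over every infinite domain. The embedding may have any size and need not be faithful.*

**Proof:** By Theorem 1, (1) implies (2) and (3). Suppose (1) fails, and use the notation of Lemma 4. Let K have the single rule

h ← not A(t),

where h is a fresh propositional atom. Let Π_D be the set of facts J_D. Let Π_{D,d} result from Π_D by replacing the fact b_d with the rule b_d ← h.

The set J_D ∪ {h} is an answer set of K + Π_D. It is not an answer set of K + Π_{D,d}, because J_D∖{b_d} is a smaller model.

We use the following observation.

(∗) Let X be an extension of Δ + Π_D with X ∩ HB = J_D ∪ {h}. If h has a derivation from defaults justified in X that does not use the fact b_d, then X is also an extension of Δ + Π_{D,d}.

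Indeed, the new theory derives h, then b_d, and hence all of X. It derives nothing more, since X is closed under b_d ← h. The conclusion of (∗) contradicts strict modularity.

*Statement (3) fails.* Take D infinite. A derivation of h uses only finitely many facts, so (∗) applies to some d.

*Statement (2) fails.* Suppose Δ is such a schema for K. Choose constants d₁, d₂, … outside C₀ and Δ, and put D(n) = {d₁, …, dₙ}. Let Xₙ be the unique extension of Δ[C₀ ∪ D(n)] + Π_{D(n)} that yields J_{D(n)} ∪ {h}.

The theory and this answer set are invariant under permutations of D(n). By uniqueness, so is Xₙ. Whether an instance of a default of Δ is justified in Xₙ therefore depends only on its *pattern*, which records

- the default;
- which variables receive which constants of C₀;
- which of the remaining variables receive equal values.

There are finitely many patterns. Hence there are n < m for which the justified instances have the same set of patterns. Every instance over C₀ ∪ D(n) that is justified in Xₙ is then justified in Xₘ.

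A derivation of h for n is thus also a derivation for m. The facts of Π that it uses lie in J_{D(n)}, which omits b_{dₘ}. Now (∗) applies. ∎

## 4. Embedding Dl-programs over Infinite Domains

We now drop modularity. Throughout this section the domain is countably infinite.

### 4.1 Ranks and the number of defaults

Give the set of interpretations the product topology. We use three standard facts (Kechris, 1995, Sections 14 and 27):

- continuous images of Borel sets are analytic;
- continuous preimages of analytic sets are analytic;
- the set of well-founded trees on ℕ is not analytic.

**Lemma 6.**

1. *If K has a countable embedding, its answer sets form an analytic set.*
2. *If the ranks of the answer sets of K have a countable bound, K has a countable faithful embedding.*
3. *Every K has a faithful embedding with at most ℵ₁ defaults.*

**Proof:** (1) Replace the facts by their consequences in the countable language of the defaults and HB. This preserves all relevant entailments, so we may assume that the language is countable.

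A sentence lies in Γ(X) iff it has a finite derivation whose defaults are justified in X. This is an open condition on X. Hence the sets X with Γ(X) = X form a Borel set, and their projections to HB form an analytic set.

(2) and (3). We first check that (E, I) ⊨ ℓ is a Borel condition on pairs E ⊆ I. This is clear for ordinary literals. For positive dl-atoms it follows from Lemma 5(1) and compactness. By Lemma 1, "not A(t)" fails in (E, I) iff there are disjoint finite sets B⁺ ⊆ I and B⁻ ⊆ HB∖E such that all interpretations containing B⁺ and avoiding B⁻ satisfy A(t). This too is Borel.

So the models form a Borel set, and by induction I ↦ I_ξ is a Borel map on it for each countable ξ. Hence the answer sets of rank at most ξ form a Borel set.

A Borel set is computed from the atoms of HB by a countable well-founded circuit with NOT gates and countable OR gates. One such circuit suffices in (2). In (3), join the circuits for all ξ < ω₁ by one more OR gate.

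Take a fresh atom for each gate, and let *out* be the output gate. With further fresh atoms b′ and f, use the defaults

- ( : ¬b / b′) and ( : ¬b′ / b) for b ∈ HB;
- (g′ : / g) for each input g′ of an OR gate g;
- ( : ¬g′ / g) for the input g′ of a NOT gate g;
- ( : ¬out, ¬f / f).

The first group chooses an interpretation. By well-founded induction, the next two groups derive exactly its true gates. The last default rejects the choice iff *out* is false. ∎

### 4.2 Jumps

The *height* of (O, A) is the supremum of the ranks of the answer sets of all programs in Prog(O, A).

**Definition 4.** A *jump* of A consists of a tuple t and sets E₀ ⊆ E₁ ⊆ … ⊆ J of input atoms such that

(⋃ₙ Eₙ, J) ⊨ not A(t), but (Eₙ, J) ⊭ not A(t) for every n.

The jump is *consistent* if every F ∈ [E₀, J] is consistent.

Ordinary literals and positive dl-atoms are *continuous*: if one holds at the union of a chain, it holds at some member of the chain. For positive dl-atoms this follows from Lemma 5(1) and compactness. By Lemma 3, an almost monotonic dl-atom has no jump.

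**Lemma 7.** *Let K ∈ Prog(O, A) have k occurrences of negated dl-atoms before grounding. If A has no jump, every answer set of K has rank at most ω. If A has no consistent jump, every answer set has rank at most ω·(k+1).*

**Proof:** If A has no jump, all literals are continuous. Since bodies are finite, I_ω is a fixpoint.

Now suppose A has no consistent jump. For the i-th occurrence, let ρᵢ be the least ξ, if there is one, such that all of [I_ξ, I] is consistent for its input list. One of the k+1 intervals (ω·j, ω·(j+1)], for 0 ≤ j ≤ k, contains no ρᵢ. Fix this j and put η = ω·(j+1).

Suppose an instance of the i-th negated dl-atom holds in (I_η, I). An inconsistent update entails every query, so all of [I_η, I] is consistent. Thus ρᵢ ≤ η, and therefore ρᵢ ≤ ω·j. The literal must hold at some stage ω·j + n, since otherwise these stages would give a consistent jump.

All other literals are continuous, so I_η is a fixpoint. ∎

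For the lower bounds we use a finite program that can guess a ground program. Take variants A¹, …, Aᵏ of A with disjoint input predicates. The program H_k has the rules

on(z) ← start(z),
on(z) ← on(y), next(y, z),
p(x) ← on(z), feed_p(z, x)  for each input predicate p,
on(z) ← readᵢ(x, z), not Aⁱ(x)  for 1 ≤ i ≤ k.

For each *control predicate* q among start, next, feed_p and readᵢ, it also has the rules q(x) ← not q′(x) and q′(x) ← not q(x).

A choice of control atoms specifies an arbitrary set G of ground rules of the forms

on(z),  on(z) ← on(y),  b ← on(z),  on(z) ← not Aⁱ(t),

where b is an input atom. Let Ctl(G) contain the chosen control atoms and the primed versions of all the others.

Let M be a set of on-atoms and input atoms. Then M ∪ Ctl(G) is a model of H_k iff M is a model of G. The first stage of H_k derives Ctl(G), and the later stages follow those of G. So M ∪ Ctl(G) is an answer set of H_k iff M is one of G, and its rank is at least that of M.

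**Lemma 8.** *The height of (O, A) is at least ω. If A is not almost monotonic, it is at least ω².*

**Proof:** An infinite chain of on-atoms gives rank ω.

For the second claim, apply Lemma 4 with D = {d₀, d₁, …}. Let Jⁱ and bⁱₙ be the copies of J_D and b_{dₙ} for Aⁱ. Choose distinct constants z_{i,n}. Let G have the fact on(z_{1,0}) and, for 1 ≤ i ≤ k and n ≥ 0, the rules

on(z_{i,n+1}) ← on(z_{i,n}),  bⁱₙ ← on(z_{i,n}),  on(z_{i+1,0}) ← not Aⁱ(t).

Add b ← on(z_{1,0}) for the remaining atoms b of each Jⁱ. Let M be the set of all heads.

The literal "not Aⁱ(t)" holds in (E, M) when Jⁱ ⊆ E. It fails as long as some bⁱₙ is missing from E. Hence M is an answer set, and on(z_{i+1,0}) first appears after stage ω·i. Its rank exceeds ω·k, and k is arbitrary. ∎

### 4.3 A trichotomy

Call (O, A) *terminological* if

- O is a SHIN TBox, that is, it has no assertions and no nominals;
- A has no nominals, and applies ⊖ only to concepts and unnegated roles;
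- its query is a concept, role or equality assertion, or the negation of one.

**Lemma 9.** *Let (O, A) be terminological. Partition the domain into blocks C_u, and let F_u be a set of input atoms over C_u that is consistent over that block. For t over C_u, we have ⋃_v F_v ⊨ A(t) iff F_u ⊨ A(t) over C_u.*

**Proof:** The assertions of one block are among those of the whole domain, which gives one direction.

For the other, take a countermodel to Q(t) for block u and a model for every other block. Their disjoint union satisfies O and preserves all SHIN concepts. The only assertions between different blocks are negative role assertions, which hold in the disjoint union. ∎

**Lemma 10.** *If (O, A) is terminological and A has a consistent jump, the answer sets of H₁ do not form an analytic set.*

**Proof:** Take a consistent jump and put E = ⋃ₙ Eₙ. Choose Fₙ ∈ [Eₙ, J] satisfying A(t), with a finite set Bₙ as in Lemma 1. By passing to a subsequence, we may assume Bₙ ∩ E ⊆ Eₙ₊₁. Adding E∖Eₙ₊₁ to Fₙ then changes nothing on Bₙ. With Dₙ = Eₙ₊₁∖Eₙ, we may therefore assume

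E∖Dₙ ⊆ Fₙ ⊆ J and Fₙ ⊨ A(t).  (2)

Partition the domain into infinite blocks C_u, indexed by the finite sequences u of natural numbers. Place a copy of the jump in each block, marked by the superscript u. Choose distinct constants s and z_u.

For a tree Θ on ℕ, let G_Θ have the fact on(s), the facts on(z_u) for u ∉ Θ, and the following rules for all u and n:

b ← on(s)  for b ∈ E₀ᵘ,
b ← on(z_{un})  for b ∈ Dₙᵘ,
on(z_u) ← not A(tᵘ),
b ← on(z_u)  for b ∈ Jᵘ.

The set M of all heads is a model and does not depend on Θ.

*Suppose Θ is well-founded.* Let L be the least fixpoint of 𝒯(·, M). It contains every E₀ᵛ, and it contains on(z_u) for u ∉ Θ. We show on(z_u) ∈ L for u ∈ Θ by well-founded induction.

By the induction hypothesis all on(z_{un}) lie in L, so Eᵘ ⊆ L. Let F ∈ [L, M]. On each block v, its input atoms form a member of [E₀ᵛ, Jᵛ], which is consistent. On block u they form a member of [Eᵘ, Jᵘ], which falsifies A(tᵘ). Lemma 9 gives F ⊭ A(tᵘ), so on(z_u) ∈ L.

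The last group of rules now gives L = M. Thus M is an answer set.

*Suppose Θ has an infinite branch* u₀, u₁, …, with uᵢ₊₁ = uᵢnᵢ. Obtain M′ from M by deleting every on(z_{uᵢ}) and replacing the copy of J in block uᵢ by the copy of F_{nᵢ}.

By (2), block uᵢ still contains its copies of E₀ and of every Dₙ with n ≠ nᵢ. The rules for its copies of D_{nᵢ} and J have false bodies in M′. So does the rule for on(z_{uᵢ}), because the assertions of this block entail the query. All remaining rules have their heads in M′. Hence M′ is a smaller model, and M is not an answer set.

The map Θ ↦ M ∪ Ctl(G_Θ) is continuous. The preimage of the answer sets of H₁ is the set of well-founded trees, which is not analytic. ∎

**Theorem 3.** *Let (O, A) be terminological and the domain countably infinite. Exactly one of the following holds.*

1. *A is almost monotonic. The height is ω, and every program in Prog(O, A) has a faithful, strictly modular embedding by a schema.*
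2. *A is not almost monotonic and has no consistent jump. The height is ω². Every program in Prog(O, A) has a countable faithful embedding, but some program has no strictly modular embedding of any size.*
3. *A has a consistent jump. The height is ω₁. The least number of defaults in an embedding of the finite program H₁ is ℵ₁, whether or not faithfulness is required.*

**Proof:** An almost monotonic dl-atom has no jump, so the cases are exclusive and exhaustive. Case 1 follows from Theorem 1 and Lemmas 7 and 8. Case 2 follows from Lemmas 6(2), 7 and 8 and Theorem 2.

In case 3, Lemmas 10 and 6(1) exclude a countable embedding of H₁. By Lemma 6(2), its ranks are unbounded in ω₁. Lemma 6(3) supplies a faithful embedding with ℵ₁ defaults. ∎

**Example 2 (continued from Example 1).** All three cases occur. The dl-atom A₁ is in case 1. For A₂, only the set of all input atoms is consistent, so A₂ is in case 2.

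For A₃, every interpretation is consistent. Choose distinct constants d₀, d₁, …. Let J contain all p-atoms and the atoms e(c, dₙ), and put Eₙ = J∖{p(dₘ) | m ≥ n}. By (1) this is a jump, so A₃ is in case 3.

**Table 1.** Embeddings available for all of Prog(O, A), for terminological (O, A) over an infinite domain.

| Case | Example | Height | Strictly modular | Countable |
|---|---|---|---|---|
| 1 | A₁ | ω | yes | yes |
| 2 | A₂ | ω² | no | yes |
| 3 | A₃ | ω₁ | no | no |

**Remark 2.** The negative parts of Theorems 2 and 3 use only two properties of the semantics: it accepts all strongly well-supported answer sets, and it rejects all non-minimal models. By Lemma 2, these non-embeddability results also hold for FLP answer sets.

### 4.4 Assertions and computable translations

The gap above ω² does not survive the addition of assertions.

**Theorem 4.** *For every computable ordinal γ, there are a SHIF ontology O with a single assertion and a dl-atom A such that the height of (O, A) is countable and at least γ.*

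**Proof:** See Appendix A. ∎

One might also ask for a translation that preserves only the existence of answer sets. No such translation is computable.

**Theorem 5.** *Over a fixed computable infinite domain, answer set existence is Σ¹₂-complete for programs with the empty ontology whose only dl-atoms are negated variants of A₃. No computable map from these programs to recursively enumerable default theories turns answer set existence into extension existence.*

**Proof:** See Appendix B. ∎

## 5. Related Work

### 5.1 Embeddings of dl-programs

The closest result is that of Wang et al. (2011) for monotonic negated dl-atoms. Our schema takes the complement predicates and the treatment of equality from their work. It takes universally quantified updates from Motik and Rosati (2010). Wang et al. (2013) develop the elimination of nonmonotonic dl-atoms under the weak and strong semantics.

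For finite ground programs with tractable queries, the strongly well-supported semantics lies at the second level of the polynomial hierarchy (Antić, Eiter & Fink, 2013). This does not obstruct an embedding, since propositional default logic reaches that level too.

Killen and You (2026) introduce a *bound* semantics that lowers this complexity to NP. Their evaluation of "not A₃" is exactly condition (1). So Theorem 5 and the ℵ₁ bound for A₃ also apply to their semantics when it is read over an infinite domain.

Gottlob (1995) and Janhunen (1999) refute modular translations between nonmonotonic logics by varying the added facts. Theorem 2 varies definite rules. Our notion of modularity differs from theirs, and it does not cover translations that re-encode definite rules.

### 5.2 Infinite domains and closure ordinals

The observation behind Lemma 6(1) is known from work on stable models and nonmonotonic rule systems (Marek, Nerode & Remmel, 1992). Schlipf (1987) showed that circumscription reaches the second level of the analytical hierarchy. Lemma 6(3) uses the classical decomposition of a coanalytic set into ℵ₁ Borel sets (Kechris, 1995).

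Niwiński, Parys and Skrzypczak (2025) prove a gap between ω² and ω₁ for ranks in monadic second-order logic on trees, related to a question of Czarnecki (2010). Our programs can guess arbitrary relations, and our gap rests on disjoint unions of ontology models. Appendix A adapts the use of disjunction to detect closed grid cells from Lutz and Wolter (2017).

## 6. Conclusion

Under the strongly well-supported semantics, almost monotonicity is exactly the condition on a negated dl-atom that guarantees faithful, strictly modular default schemas. Over infinite domains, a consistent jump is exactly the obstacle to countable embeddings for terminological dl-atoms. The three other semantics studied by Wang et al. meet neither obstacle.

We have not studied polynomial size over a fixed finite domain. We also leave open for which description logics the existence of a consistent jump is decidable.

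## Appendix A. Proof of Theorem 4

We may assume that γ is infinite.

**A well-ordered language.** A *trellis automaton* has finitely many states and maps ι and δ. It assigns states to nonempty words by val(j) = ι(j) and val(juk) = δ(val(ju), val(uk)), where j and k are letters. It accepts w if val(w) is an accepting state. Every intersection of two linear context-free languages of nonempty words is accepted by such an automaton (Okhotin, 2004).

The binary words ending in 1 are ordered lexicographically like the rationals. Hence some recursively enumerable set of binary words has order type γ. Take a deterministic Turing machine that accepts this set, with every accepting run halting after an odd number of steps. Encode a run C₀, …, C₂ₘ₊₁ as

▷ C₀ # C₂ # … # C₂ₘ # ◇ # C₂ₘ₊₁ᴿ # … # C₁ᴿ,

where C₀ is the initial state followed by the input, and ᴿ denotes reversal.

The set W of these encodings is an intersection of two linear languages, as in Baker and Book (1974). One checks the initial and final configurations and the steps from even to odd indices. The other checks the remaining steps. With # < 0 < 1, the encodings are ordered like their inputs.

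We thus have W ⊆ ▷Σ\*, with ▷ ∉ Σ, of lexicographic order type γ and accepted by a trellis automaton.

**The ontology.** Let j range over Σ, k over Σ ∪ {▷}, and c over 1, …, r, where r = 2|Σ|+1. Write T for the union of the concepts T_k. The axioms are as follows.

1. *Tree.* The single assertion is T_▷(a). The T_k are pairwise disjoint. The roles L_j and U and their inverses are functional. Further, T ⊑ ∀L_j.T_j and T ⊑ ∀U⁻.⊥.
2. *Cells.* ⊤ ⊑ K₁ ⊔ … ⊔ K_r, T_j ⊑ G_j, and

   ∃U⁻.(G_j ⊓ ∃L_j⁻.K_c) ⊓ ∃L_j⁻.∃U⁻.K_c ⊑ G_j.
3. *Automaton.* T_k ⊑ Z_{ι(k)}, V ⊑ ∀U⁻.V, and Z_q ⊑ V for accepting q. For all states q and q′,

   Z_{q′} ⊓ G_j ⊓ ∃L_j⁻.Z_q ⊑ ∀U.Z_{δ(q,q′)}.
4. *Order.* T ⊓ V ⊓ ¬S ⊑ H ⊓ ∀L_j.B and B ⊑ ∀L_j.B. Further, H ⊓ T_j ⊑ ∀L_j⁻.H, and H ⊓ T_j ⊑ ∀L_j⁻.∀L_{j′}.B for j′ > j.

Let A(x) = DL[L_j ⊕ l_j (j ∈ Σ), U ⊕ u, S ⊖ p; B](x).

**Evaluating A.** Fix E ⊆ I. Among the updates from [E, I] there is a largest one. It has the role assertions from I and the assertions ¬S(d) for p(d) ∉ E. So (E, I) ⊨ not A(d) iff this update does not entail B(d).

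Build a structure M by making exactly the identifications of constants that functionality forces. All roles become partial injections. Join L_j⁻(U⁻(x)) to U⁻(L_j⁻(x)) whenever both exist and differ. This graph has degree at most 2|Σ|, so we can colour it properly with K₁, …, K_r. Make S false exactly where ¬S is asserted. Interpret the other concept names by the least sets closed under the positive axioms, read as rules.

The cell rule fires in M only when its two endpoints coincide. It then fires under every colouring. Hence every derived concept membership is entailed by the updated ontology.

If M violates disjointness or T ⊑ ∀U⁻.⊥, the update is therefore inconsistent. This does not depend on E, and in this case "not A(d)" never holds. Otherwise M is a model, and B(d) is entailed iff it holds in M.

In the latter case, let [w, i] be the element reached from a by following the letters of w after ▷ and then taking i steps along U, if that element exists. By the tree axioms, different pairs (w, i) name different elements. Induction on derivations shows the following.

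- G_j holds only at elements [wj, i] whose L_j-predecessor is [w, i].
- Z_q holds only at elements [w, i] with i < |w| such that q is the value of the suffix of w of length i+1.

An accepted suffix begins with ▷, so it is the whole word. Thus V holds at [w, 0] only if w ∈ W.

Let μ(E) be the least w such that [w, 0] lies in V ⊓ ¬S, or ∞ if there is none. By the order axioms, B holds exactly at the elements [w, 0] with w > μ(E). So, for fixed I, whether (E, I) ⊨ not A(d) depends on E only through μ(E). Moreover, μ is nondecreasing in E, and its possible values have order type at most γ+1.

**Upper bound.** Consider a program with n ≥ 1 occurrences of negated variants of A. At stage ω·ξ, record the tuple of their μ-values, using a constant value in the inconsistent case. These tuples are nondecreasing in a lexicographic order of type at most (γ+1)ⁿ. So the tuples for ξ and ξ+1 agree for some ξ < (γ+1)ⁿ.

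No negated dl-atom changes between these two stages, and all other literals are continuous. Hence stage ω·(ξ+1) is a fixpoint. The height is therefore at most ω·(γ+1)^ω, which is countable.

**Lower bound.** Take the program that guesses the predicates l_j and u and has the rule p(x) ← not A(x). Identify the domain with ▷Σ\* × ℕ, where a = (▷, 0). Choose all l_j-edges from (w, i) to (wj, i) and all u-edges from (w, i) to (w, i+1). Make every p-atom true.

All cells are closed, so V holds at [w, 0] exactly for w ∈ W. For such w, the atom p((w, 0)) is derived precisely after those of all smaller words of W. Once all these atoms are derived, every remaining p-atom follows. This gives an answer set of rank at least γ. ∎

## Appendix B. Proof of Theorem 5

**Membership.** By (1), the operator 𝒯 is arithmetical. An answer set exists iff there is a model I such that no proper subset E of I satisfies 𝒯(E, I) ⊆ E. This is a Σ¹₂ statement.

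**Hardness.** By the tree normal form (Rogers, 1967, Chapter 16), every Σ¹₂ set has the form

{n | Θ(n, X) is well-founded for some X ⊆ ℕ},

where the tree Θ(n, X) is uniformly computable from n and X.

From n, compute a first-order sentence σₙ in a relational vocabulary with a unary predicate X. It states Robinson arithmetic and defines two relations:

- e₁(x, y) holds iff x = y+1;
- e₂(x, y) holds iff y codes a child of the node coded by x in Θ(n, X).

A model without an infinite e₁-path is standard. So n belongs to the given set iff σₙ has a countably infinite model in which neither e₁ nor e₂ has an infinite path.

Build a program that guesses the relations of σₙ by pairs of rules and represents equality by the fact eq(x, x). It evaluates the subformulas of σₙ by nonrecursive rules with negation. Let *sat* be the atom for σₙ itself. Add f ← not f, not sat, and for i = 1, 2 add

wᵢ(x) ← not DL[R ⊕ eᵢ, S ⊖ wᵢ; ∃R.¬S](x),
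f ← not f, not wᵢ(x).

No answer set contains f. Hence every answer set contains *sat* and all wᵢ-atoms. By (1), the derivable wᵢ-atoms are exactly those from which no infinite eᵢ-path starts. The program therefore has an answer set iff the required model exists.

**No computable translation.** For a recursively enumerable default theory, the condition Γ(X) = X is arithmetical, uniformly in an index of the theory. Extension existence is thus Σ¹₁. Since the analytical hierarchy is strict, no Σ¹₂-complete problem reduces to it computably. ∎
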